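# Logarithmic Regret in Smoothed Dynamic Stackelberg Games, with the Optimal Exponent in the Number of Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a *dynamic Stackelberg game*, a leader commits to randomized strategies, a myopic follower best responds, and their actions drive a Markovian state. The leader knows its rewards and the transitions, but the follower's utility is an unknown linear function of $p$ known features. The existing regret bound over $T$ episodes is of order $T^{1-1/p}$, and its algorithm solves nonconvex programs. We study the *smoothed* problem, in which an arbitrary instance is fixed and its features are then perturbed by Gaussian noise of size $\sigma$. We give an algorithm based on linear programming whose regret is, with high probability, logarithmic in $T$ and $1/\sigma$ and independent of the number of states. The only superpolynomial term is an additive cost of $2^{(1+o(1))\sqrt{2p}}$, times a polynomial in the episode length and the numbers of actions. A lower bound for inverse-polynomial $\sigma$ shows that the exponent $\sqrt{2p}$ is optimal, including its constant. If every state offers the leader $\Omega(p)$ actions, then the regret and the computation per episode are polynomial. Without the perturbation, the regret can be $\Omega(2^p)$ even in that case.

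## I. Introduction

In a Stackelberg game, a leader announces a randomized strategy and a follower answers with a best response. When both utilities are known, an optimal commitment can be found by linear programming [2]. In security applications, however, the follower's utility must usually be inferred from its behavior.

Lauffer, Ghasemi, Hashemi, Savas, and Topcu [1] introduced *dynamic Stackelberg games* (DSGs) for settings where the leader's rewards and options change over time. In their example, park rangers patrol against poachers while a budget runs down and the seasons change. They model the follower's utility as a linear function of $p$ features and obtain regret of order $T^{1-1/p}$, with an instance-dependent constant and no dependence on the number of states. They ask whether the number of mistakes can be made logarithmic, rather than linear, in the volume of the parameter space. They also ask for an algorithm more efficient than theirs, which solves nonconvex programs.

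To see the obstacle, suppose that the poachers would enter a certain region only under a very particular mixture of patrols. The responses seen so far divide the rangers' strategies into polytopes. The unseen response may be confined to a small neighborhood of any one vertex, and there may be exponentially many vertices. For specially designed features, past observations give no hint of which vertex to try.

This paper shows that much of the obstacle disappears under a small perturbation of the features. Every visible boundary between two responses then imposes independent equations on the unknown parameter, and $p-1$ equations determine it. While the parameter is undetermined, the visible part of the game near any vertex behaves like a payoff table with about $p$ entries. Such a table has at most about $2^{\sqrt{2p}}$ vertices.

### A. Contributions

Let $n$ and $m$ be the numbers of leader and follower actions, and let $H$ be the episode length. We keep the observation model of [1] and add a Gaussian perturbation of the features.

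- **Upper bound.** With high probability, our algorithm has regret at most $HN+O(Hp^2\ln T)$, plus a term polynomial in $H,n,p,\ln m$, and $\ln(1/\sigma)$. Here $N\le mn\,2^{(1+o(1))\sqrt{2p}}$ for every state space (Theorem 1).
- **A polynomial regime.** If every state in which the leader has a choice offers $\Omega(p)$ actions, then $N$ and the computation per episode are polynomial. If each such state offers at least $p$ actions, then $N=n$.
- **Lower bounds.** For $\sigma\le(10p)^{-4}$, the exponent $\sqrt{2p}$ cannot be improved, and a polynomial guarantee requires $\Omega(p)$ actions. Without smoothing, regret $\Omega(2^p)$ can be unavoidable with $p$ actions (Theorem 2).

These results answer both questions of [1] in the smoothed model.

### B. Related Work

Learning a commitment from best responses in a single-state game was initiated in [3]. Peng et al. [4] prove an exponential lower bound for general payoff tables. Bacchiocchi et al. [5] learn an optimal commitment with $\binom{m+n}{n}$ queries, up to factors polynomial in the numbers of actions and the bit length of the payoffs. The algorithms of [4], [5] locate boundaries and then test vertices. We use this idea too, and our lower bounds are in the spirit of [4]. Those works consider neither features nor states, and their bounds are exponential when $m$ and $n$ are both large.

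Polynomial bounds are known for security games [6], [7], whose payoffs have a special form. For general single-state games, the polylogarithmic regret bound of [7] scales with the inverse volume of a ball in a best-response region. Smoothed analysis is due to Spielman and Teng [8]. It is used in [9] to learn *local* Stackelberg equilibria against a learning agent, whereas our benchmark is the global optimum.

Cutting-plane methods give logarithmic or smaller regret in contextual pricing and recommendation [10], [11]. There the learner does not have to search for a strategy that reveals a hidden response. We also borrow the shallow-cut ellipsoid method [12], the optimistic treatment of unknown states in R-max [13], and the container method of counting [14].

### C. Organization

Section II states the problem and Section III gives the algorithm. Section IV analyzes its regret and Section V proves the lower bounds. The lemmas are proved in the appendices.

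## II. Problem Definition

A DSG is a tuple $(\mathcal S,\mathcal A,\mathcal B,r,u,P)$ with $|\mathcal A|=n\ge2$ and $|\mathcal B|=m\ge2$. The finite state space consists of layers $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_H$. State $s$ offers a nonempty set $\mathcal A(s)\subseteq\mathcal A$, and $\Delta_s\subset\mathbb R^{\mathcal A}$ is the set of distributions on $\mathcal A(s)$.

Each of $T$ episodes starts at $s_1$. A step in state $s$ proceeds as follows.

1. The leader commits to $x\in\Delta_s$.
2. The follower plays an action $b$ maximizing $\sum_a x_a u(a,b)$, and the leader observes $b$.
3. An action $a\sim x$ is drawn. The leader receives $r(s,a,b)$, and the state moves to the next layer according to $P(s,a,b,\cdot)$.

Let $\nu\ge2$ be any integer such that every state has $|\mathcal A(s)|=1$ or $|\mathcal A(s)|\ge\nu$. The choice $\nu=2$ is always valid. Unmarked norms are Euclidean.

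### A. Assumptions

**Assumption 1.** Rewards lie in $[0,1]$. The leader knows $r$, $P$, the sets $\mathcal A(s)$, and $T$.

**Assumption 2 (Linear utility).** We have $u(a,b)=\langle f(a,b),\theta^*\rangle$, where $f(a,b)\in\mathbb R^p$ is known, $p\ge2$, and $\theta^*$ is an unknown unit vector.

**Assumption 3 (Smoothed features).** The vector $\theta^*$ and base features with $\|\bar f(a,b)\|\le1$ are fixed arbitrarily. Then $f(a,b)=\bar f(a,b)+\sigma g(a,b)$, where the $g(a,b)$ are independent standard Gaussian vectors and $\sigma\in(0,1]$ is known.

The perturbation is drawn once, before play. For $x\in\mathbb R^{\mathcal A}$, write
$$f(x,b)=\sum_a x_af(a,b),\qquad z(x,b,b')=f(x,b)-f(x,b').$$
Call the features *normalized* if $\|f(a,b)\|\le\frac12$ for all $a,b$. In that case $\|z(x,b,b')\|\le\|x\|_1$. Positive rescaling changes no response. Under Assumption 3, given a confidence parameter $\delta$, the leader first divides all features by $2(1+\sqrt{3mnp/\delta})$.

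### B. The Best Strategy in Hindsight

The strategies that induce $b$ with margin $\epsilon$ under a parameter $\theta$ form the polytope
$$X_\epsilon(s,b;\theta)=\{x\in\Delta_s:\langle z(x,b,b'),\theta\rangle\ge\epsilon\ \text{ for all }b'\ne b\}.$$
For a function $W$ on states, taken to be zero after layer $H$, let
$$Q_W(s,x,b)=\sum_a x_a\Big(r(s,a,b)+\sum_{s'}P(s,a,b,s')W(s')\Big).$$
The $\epsilon$-conservative value of [1] is defined backwards by
$$V^\epsilon(s)=\max_b\ \max_{x\in X_\epsilon(s,b;\theta^*)}Q_{V^\epsilon}(s,x,b),$$
where a maximum over the empty set is $0$. Then $V^\star=V^0$ is the value of a leader who knows $\theta^*$ and has ties broken in its favor.

**Definition 1 (Regret).** $R_T=TV^\star(s_1)-\mathbb E[\text{total reward}]$. The expectation is over the play, for fixed $f$ and $\theta^*$.

Our upper bounds hold however the follower actually breaks ties.

## III. The Algorithm

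The algorithm has two parameters, $0<\mu\le1$ and $0<\eta\le\mu/(2p+1)$. It maintains a polytope $\Theta$ of candidate parameters, a center $c$, and an invertible matrix $L$ such that
$$c+\tfrac1{2p}L\mathbb B\ \subseteq\ \Theta\ \subseteq\ c+L\mathbb B,\tag{1}$$
where $\mathbb B$ is the unit ball. Initially $\Theta=[-2,2]^p$, $c=0$, and $L$ is $2\sqrt p$ times the identity.

Given an observation $(x,b)$, the routine **Update** adds to $\Theta$ the inequalities
$$\langle z(x,b,b'),\theta\rangle\ge-\eta\qquad(b'\in\mathcal B).$$
While the first inclusion in (1) fails, it replaces $(c,L)$ by the ellipsoid step given in the proof of Lemma 1. We call each such step a *cut*. An observation that causes no cut is *silent*.

The following notions refer to the current $(\Theta,c,L)$.

- Action $b$ is *predicted* at $x$ if it maximizes $\langle f(x,b),c\rangle$. The *cells* of state $s$ are the polytopes $X_0(s,b;c)$.
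- A point $x\in\Delta_s$ is a *wide tie* if two actions $b,b'$ predicted at $x$ satisfy $\|L^\top z(x,b,b')\|_\infty>4p\eta$.
- A point $x$ is *settled* if $\langle z(x,b,b'),\theta\rangle\ge-\mu$ for every $b$ predicted at $x$, every $b'$, and every $\theta\in\Theta$.
- The set $\Theta$ is *aligned* if $c\ne0$ and, with $\hat c=c/\|c\|$, every $\theta\in\Theta$ satisfies
$$\langle\theta,\hat c\rangle\ge-\frac\mu2,\qquad\|\theta-\langle\theta,\hat c\rangle\hat c\|_\infty\le\frac{\mu}{2\sqrt p}.$$

Linear programs suffice to find a wide tie, to test whether a point is settled, and to test alignment.

> **FindProbe$(s)$**
> 1. If $\Theta$ is aligned, return nothing.
> 2. Otherwise, if $\Delta_s$ contains a wide tie, return it.
> 3. Otherwise, if a cell of $s$ has an unsettled vertex, return that vertex.
> 4. Otherwise, return nothing.
>
> **GetPolicy.** For $h=H,\dots,1$ and each $s\in\mathcal S_h$:
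> - If FindProbe$(s)$ returns $x$, set $\pi(s)=x$ and $\widetilde V(s)=H-h+1$.
> - Otherwise, set $\widetilde V(s)=\max_b\max_{x\in X_\mu(s,b;c)}Q_{\widetilde V}(s,x,b)$, and let $(\pi(s),b_s)$ attain the maximum. If all these sets are empty, choose $\pi(s)$ arbitrarily and leave $b_s$ undefined.
>
> **Learning scheme.** In episode 1, play a pure action at $s_1$ and pass that observation to Update. In each later episode, follow the policy from GetPolicy. Call a step *informative* if it plays a probe, or if $b_s$ is defined and the response differs from it. At the end of the episode, pass the first informative observation, if any, to Update.

**Remark 1.** Planning uses the single parameter $c$. The joint optimization over strategies and parameters, which makes the program in [1] nonconvex, does not occur.

## IV. Regret Analysis

**Theorem 1.** *There is an absolute constant $C$ with the following property. Suppose Assumptions 1–3 hold, and fix $\delta\in(0,1)$. Let $k=\lfloor(p-2)/(\nu-1)\rfloor$ and*
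$$N=n+mn\cdot\min\Big\{\sum_{j=1}^{k}\frac{p^j}{(j!)^2},\ \ 2^{\sqrt{2p}+Cp^{1/4}\ln^2p}\Big\}.\tag{2}$$
*With probability at least $1-\delta$ over the perturbation, the learning scheme with the parameters in (5) satisfies*
$$R_T\le HN+CHp^2\Big(\ln\frac{HT}{\sigma\delta}+(n+p)\ln(mn)\Big).$$
*On the same event, each episode can be carried out with a polynomial number of real arithmetic operations and linear programs of polynomial size. Here "polynomial" is in $|\mathcal S|,m,n,p,N$, and $\ln(HT/(\sigma\delta))$.*

**Remark 2.** If $\nu\ge p$, then $k=0$ and $N=n$. If $\nu=\Omega(p)$, then $k=O(1)$ and $N$ is polynomial. In all cases, the coefficient of $\ln T$ is $O(Hp^2)$.

**Remark 3.** The event in the theorem depends only on $f$ and $\theta^*$. The states, action sets, rewards, and transitions may therefore be chosen after the perturbation is seen.

### A. Proof Outline

Apart from a small loss due to margins, the regret is at most $H$ per informative episode. Wide ties and wrong predictions always cause cuts, and there are few cuts. What remains is to count the silent probes of vertices.

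A vertex is probed only when its state has no wide tie. In that case, each boundary through the vertex yields $|\mathcal A(s)|-1$ equations that hold approximately on all of $\Theta$. We record these equations as edges of bipartite graphs. After smoothing, $p-1$ edges in one graph force $\Theta$ to be aligned, and probing stops.

Every probed vertex therefore gives a complete bipartite subgraph of a graph with fewer than $p$ edges. Every silently probed vertex also corresponds to a vertex of a true best-response region, and each of those is charged at most once. The upper bound theorem for polytopes then gives the count.

### B. Proof of Theorem 1

The first three lemmas hold for all normalized features and do not use smoothing.

**Lemma 1.** *The set $\Theta$ always contains the ball of radius $\eta$ around $\theta^*$. Update restores (1), and the total number of cuts is at most $K=16p^2\ln(2\sqrt p/\eta)$.*

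By (1), for every vector $z$ and every $\theta\in\Theta$,
$$|\langle z,\theta-c\rangle|\le\|L^\top z\|\le2p\Big(\langle z,c\rangle-\min_{\theta'\in\Theta}\langle z,\theta'\rangle\Big).\tag{3}$$

**Lemma 2.** *Suppose that the observation $(x,b^\circ)$ is silent.*

1. *The point $x$ is not a wide tie.*
2. *If $x\in X_\mu(s,b;c)$, then $b^\circ=b$.*
3. *After the update, $\langle z(x,b,b'),\theta\rangle\ge-(2p+1)\eta$ for every $b$ predicted at $x$, every $b'$, and every $\theta\in\Theta$. In particular, $x$ is settled.*

Let $Z$ be the number of silent observations passed to Update that come from step 3 of FindProbe.

**Lemma 3.** *With $\epsilon=(4p+1)\mu$,*
$$R_T\le T\big(V^\star(s_1)-V^\epsilon(s_1)\big)+H\big(1+K+\mathbb E[Z]\big).$$

Without smoothing, these lemmas already replace the mistake bound $(2/\epsilon)^{p-1}$ of [1] by one that is logarithmic in $1/\epsilon$. The price is the binomial factor that also appears in [5].

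**Proposition 1.** *Under Assumptions 1 and 2 with normalized features, fix $\epsilon\in(0,1]$ and take $\mu=\epsilon/(4p+1)$ and $\eta=\mu/(2p+1)$. Then*
$$R_T\le T\big(V^\star(s_1)-V^\epsilon(s_1)\big)+O\Big(H\tbinom{m+n}{n}p^2\ln\tfrac p\epsilon\Big).$$

We next state what smoothing provides. For a fixed $b_0\in\mathcal B$, consider the following $m+n$ linear forms on $\mathbb R^{\mathcal A}$:
$$\ell_a(\xi)=\xi_a\ \ (a\in\mathcal A),\qquad\ell_b(\xi)=\langle z(\xi,b_0,b),\theta^*\rangle\ \ (b\ne b_0),\qquad\ell_\Sigma(\xi)=\sum_a\xi_a.$$
For a fixed pair $(a_0,b_0)$, and for $a\ne a_0$ and $b\ne b_0$, define
$$\xi_{ab}=\ell_b(e_{a_0})\,e_a-\ell_b(e_a)\,e_{a_0},\qquad y_{ab}=z(\xi_{ab},b_0,b).$$
Since $\ell_b(\xi_{ab})=0$, the vector $y_{ab}$ is orthogonal to $\theta^*$.

**Definition 2.** For $\kappa\in(0,1]$, an instance is *$\kappa$-regular* if its features are normalized and the following hold.

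- **(R1)** For every $b_0$, any $n$ of the forms above satisfy $\max_i|\ell_i(\xi)|\ge\kappa\|\xi\|_1$ for all $\xi$.
- **(R2)** For every $(a_0,b_0)$, any $p-1$ distinct pairs $(a,b)$ with $a\ne a_0$ and $b\ne b_0$ satisfy $\max|\langle y_{ab},w\rangle|\ge\kappa\|w\|$ for all $w\perp\theta^*$.

We will often use this consequence of (R1):
$$\text{at any distribution }x,\text{ at most }n-1\text{ of the forms satisfy }|\ell_i(x)|<\kappa.\tag{4}$$
At a pure action, (4) gives $|u(a,b)-u(a,b')|\ge\kappa$ whenever $b\ne b'$.

**Lemma 4.** *With probability at least $1-\delta$, the rescaled instance is $\kappa$-regular, for an explicit $\kappa=\kappa(m,n,p,\sigma,\delta)$ with*
$$\ln(1/\kappa)=O\big((n+p)\ln(mn)+\ln(1/(\sigma\delta))\big).$$

From now on, assume $\kappa$-regularity and set
$$\epsilon=\frac{\kappa}{HT},\qquad\mu=\frac{\epsilon}{4p+1},\qquad\eta=\frac{\mu\kappa^4}{3000\,np^4}.\tag{5}$$
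The analysis also uses
$$\zeta=4p^{3/2}\eta,\qquad\tau=\frac{30n\sqrt p\,\zeta}{\kappa^2}=\frac{\mu\kappa^2}{25p^2}.$$

**Lemma 5.** $V^\star(s_1)-V^\epsilon(s_1)\le H^2\epsilon/\kappa$.

For each pair $(a_0,b_0)$, define the bipartite graph
$$G_{a_0b_0}=\{(a,b):a\ne a_0,\ b\ne b_0,\ |\langle y_{ab},\theta\rangle|\le\tau\text{ for all }\theta\in\Theta\}.$$
These graphs are used only in the analysis. They can only gain edges as $\Theta$ shrinks. The *label* of a vertex $v$ of a cell is the pair $(I,J)$, where $I$ is the support of $v$ and $J$ is the set of actions predicted at $v$.

**Lemma 6.** *Suppose that $s$ has no wide tie. Then its nonempty cells are simple polytopes. If a vertex of $X_0(s,b_0;c)$ has label $(I,J)$, then $|I|=|J|$, and for every $a_0\in I$,*
$$(\mathcal A(s)\setminus\{a_0\})\times(J\setminus\{b_0\})\subseteq G_{a_0b_0}.$$

**Lemma 7.** *After episode 1, if some $G_{a_0b_0}$ has at least $p-1$ edges, then $\Theta$ is aligned.*

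For $|I|=|J|\ge1$, let $x^{I,J}$ be the vector that vanishes outside $I$, has coordinate sum one, and gives equal true utility to all actions in $J$. It exists and is unique by (R1). Call $(I,J)$ a *true label* if $x^{I,J}$ is a distribution with support exactly $I$ whose set of true best responses is exactly $J$.

**Lemma 8.** *In a state with no wide tie, every settled vertex has a true label. Once a probe from step 3 has produced a silent observation, step 3 never again returns a vertex with that label.*

Call a true label $(I,J)$ *admissible* if either $|I|=1$, or there are $a_0\in I$, $b_0\in J$, and $A'\supseteq I$ with
$$|A'|\ge\nu,\qquad(A'\setminus\{a_0\})\times(J\setminus\{b_0\})\subseteq G_{a_0b_0}.$$

**Lemma 9.** *If every $G_{a_0b_0}$ has at most $p-2$ edges, then there are at most $N$ admissible labels.*

*Proof of Theorem 1.* Work on the event of Lemma 4 and fix a run. If $\Theta$ is aligned at the start of every episode after the first, then $Z=0$. Otherwise, take the graphs at the start of the last episode in which $\Theta$ is not aligned. By Lemma 7, each has at most $p-2$ edges.

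Consider a probe counted by $Z$. Its update leaves $c$ and $L$ unchanged, so its state still has no wide tie. By Lemma 2, the vertex is now settled, and by Lemma 8 its label is true. By Lemma 6 and the monotonicity of the graphs, the label is admissible. Lemma 8 also shows that different probes counted by $Z$ have different labels. Hence $Z\le N$ by Lemma 9.

Lemmas 3 and 5 now give
$$R_T\le TH^2\epsilon/\kappa+H(1+K+N)=H(2+K+N).$$
Substituting (5) and Lemma 4 into $K$ proves the regret bound.

For the computation, note that $\Theta$ has at most $2p+m(1+K+N)$ inequalities. Only step 3 of FindProbe needs an argument. At that step the cells are simple, so their vertices can be traversed by pivoting until an unsettled one is found. Distinct settled vertices of a cell have distinct admissible labels. Thus at most $N+1$ vertices of each cell are visited. ∎

## V. Lower Bounds

The lower bounds hold already for games with one state, $H=1$, all leader actions available, and ties broken in the leader's favor.

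**Theorem 2.** *In each case below, there are rewards and base features with the following property. For every randomized algorithm and every $T$, some $\theta^*$, fixed before any perturbation, gives expected regret at least $\frac12\min\{T,\lfloor M/4\rfloor\}$.*

- **(a)** *Fix $\gamma>0$. For all sufficiently large $p$ and all $0<\sigma\le(10p)^{-4}$, one can take $m,n\le2\sqrt p$ and $M\ge2^{(1-\gamma)\sqrt{2p}}$.*
- **(b)** *For integers $1\le j<n$ with $n(j+2)\le p$, and all $0<\sigma\le(10p)^{-4}$, one can take $m=j+2$ and $M\ge(n/j)^j$.*
- **(c)** *For $\sigma=0$ and $p\ge3$, one can take $m=n=p$ and $M=2^{p-2}$.*

Theorem 1 with $\delta=1/T$ and Theorem 2(a) give the sharp exponent.

**Corollary 1.** *Let $\sigma=(10p)^{-4}$ and $T=2^p$. The minimax expected regret over smoothed DSGs with $m,n,H\le p$ and any number of states is $2^{(1+o(1))\sqrt{2p}}$.*

**Remark 4.** Suppose $p/\nu\to\infty$. In (b), take $n=\max\{\nu,\lceil p^{3/4}\rceil\}$ and $j=\lfloor p/n\rfloor-2$. Then $M\ge p^{j/2}$ is superpolynomial. Thus $\nu=\Omega(p)$ is necessary for a polynomial guarantee in Theorem 1. Part (c) shows that this condition is not sufficient without smoothing.

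All three parts hide a rewarding response near one vertex of a polytope. Identify distributions on $d+1$ actions with the simplex $\{y\in\mathbb R^d:y\ge0,\ \sum_a y_a\le1\}$. Affine functions of $y$ are then columns of a payoff table.

Let $\lambda_1,\dots,\lambda_j$ be affine functions with values in $[-1,1]$ on the simplex. We refer to these and the functions $-y_a$ as *constraints*. Let $\mathcal V$ be a set of $M$ points of the simplex at which all constraints are nonpositive. Each $v\in\mathcal V$ comes with a set $\mathcal T_v$ of $d$ constraints that vanish at $v$. Call this system *$\beta$-separated* if, for all $v\ne v'$, no point makes every constraint in $\mathcal T_v\cup\mathcal T_{v'}$ at most $4d\beta$ in absolute value.

The follower has actions $0,1,\dots,j,\star$. The leader earns $1$ if the response is $\star$ and $0$ otherwise. For $v\in\mathcal V$, let $u_v$ be the table with columns
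$$0,\quad\lambda_1,\ \dots,\ \lambda_j,\quad\beta+\frac1{2d}\sum_{\lambda\in\mathcal T_v}\lambda.$$
Ties go to $\star$ first and then to the lowest index.

**Lemma 10.** *Suppose the system is $\beta$-separated, and fix a table $W$ with entries in $[-\beta/4,\beta/4]$. Let the follower's table be $u_v+W$, with $v$ uniform on $\mathcal V$. Then $V^\star=1$, and any algorithm earns a reward in the first $\lfloor M/4\rfloor$ rounds with probability at most $1/4$.*

*Proof of Theorem 2.* For (a) and (b), put $\beta=1/(2p^2)$. We first construct separated systems with $mn\le p$, and then account for the perturbation.

*The system for (a).* Fix an integer $q$. The polar $P_0$ of a cyclic polytope of dimension $2q$ with $3q$ vertices is simple, has $3q$ facets, and has at least $\binom{2q}{q}$ vertices [15]. Choose coordinates so that the facets at one vertex are $y_a=0$ and $P_0$ lies in the simplex. Scale the other $q$ inequalities so that their coefficients and constant terms are at most $\frac12$ in absolute value.

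The constraints that vanish at two distinct vertices of $P_0$, taken together, have no common zero. Their largest absolute value is therefore everywhere at least some $\gamma_q>0$.

Take the vertices of the product of $t$ copies of $P_0/t$. This system has $d=2qt$ and $j=qt$. Choose $t$ maximal subject to $mn=(qt+2)(2qt+1)\le p$, so that $2qt=\sqrt{2p}-O(q)$. For large $p$ we have $\gamma_q/t>4d\beta$, so the system is $\beta$-separated. Moreover,
$$M\ge\binom{2q}{q}^t\ge2^{2qt\,(1-\log_2(2q+1)/(2q))}.$$
Choosing $q$ large in terms of $\gamma$ gives the stated $M$.

*The system for (b).* Split $d=n-1$ coordinates into $j$ blocks, with sizes $d_i$ as equal as possible. Let $\lambda_i$ be the sum of the coordinates in block $i$, minus $1/j$. The resulting product of simplices has $\prod_i(d_i+1)\ge(n/j)^j$ vertices.

If $v$ and $v'$ differ in block $i$, then $\mathcal T_v\cup\mathcal T_{v'}$ contains all $d_i+1$ constraints of that block. They sum to $-1/j$, so one has absolute value at least $1/(j(d_i+1))>1/(3n)$. This exceeds $4d\beta$ because $p\ge3n$.

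*The perturbation.* Let the base features be $mn$ distinct standard basis vectors, and view tables as vectors in their span. Draw $v$ uniformly and draw a standard Gaussian vector $\chi$ in that span. Set
$$\vartheta=u_v+\omega\chi,\qquad\omega=\frac{\beta}{30\sqrt p},\qquad\theta^*=\frac{\vartheta}{\|\vartheta\|}.$$
This choice is independent of the perturbation. Up to a positive factor, the follower's table is $F\vartheta$, where $F=\mathrm{Id}+\sigma\Gamma$ and $\Gamma$ is a standard Gaussian matrix of order $mn$.

By Markov's inequality, each of the bounds $\|\Gamma\|\le5p$ and $\|\chi\|\le5\sqrt p$ fails with probability at most $1/25$. The first implies $\|F\|\le3/2$ and $\|F^{-1}-\mathrm{Id}\|\le10p\sigma$.

Compare this experiment with a second one that has the same features but the table $u_v+W$, where $W=\omega F\chi$. When $\|\Gamma\|\le5p$, this amounts to moving the mean of $\vartheta$ from $u_v$ to $F^{-1}u_v$. Since $\|u_v\|\le\sqrt p$, the total variation distance given $v$ and the features is at most
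$$\frac{\|F^{-1}u_v-u_v\|}{2\omega}\le\frac{5p^{3/2}\sigma}{\omega}=300p^4\sigma<\frac1{25}.$$
The two experiments are therefore within total variation distance $2/25$.

In the second experiment, the features and $W$ are jointly independent of $v$. Also $\|W\|_\infty\le\beta/4$ with probability at least $23/25$. Apply Lemma 10 conditionally on the features and $W$, and return to the first experiment. With probability at least $1-\frac4{25}-\frac14>\frac12$, we have $V^\star=1$ and no reward is earned in the first $\lfloor M/4\rfloor$ rounds. No round's reward ever exceeds $V^\star$. The regret bound thus holds on average over $\theta^*$, and hence for some $\theta^*$.

*Part (c).* Take $d=j=p-2$ and $\lambda_i=y_i-1/d$. This cube has $2^{p-2}$ vertices and is $\beta$-separated for small $\beta$. In $\mathbb R\times\mathbb R^{d+1}$, use the features
$$f(a,0)=0,\qquad f(a,i)=(\lambda_i(a),0),\qquad f(a,\star)=(0,e_a).$$
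The parameter proportional to $(1,u_v(\cdot,\star))$ realizes $u_v$ up to scale. Duplicate one leader action so that $n=p$, and apply Lemma 10 with $W=0$. ∎

## VI. Conclusions

After a Gaussian perturbation of its features, a DSG with known dynamics can be learned with regret logarithmic in the number of episodes and independent of the number of states. The remaining cost of the feature dimension is additive, and for small inverse-polynomial noise its exponent is $(1+o(1))\sqrt{2p}$. The cost becomes polynomial when the leader's action sets have size proportional to $p$.

### A. Future Work

*a) Large perturbations:* Theorem 1 holds for every $\sigma\in(0,1]$, but the matching lower bound needs $\sigma\le(10p)^{-4}$. Constant noise may make learning easier still.

*b) Inexact responses and structured features:* The analysis uses exact best responses and an exponentially small $\eta$. It also perturbs every feature coordinate. Features with prescribed zeros, as in the poaching model of [1], are covered only by Proposition 1.

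*c) Dependence on $T$:* We do not claim that $\ln T$ is optimal. The one-sided searches used in pricing [10] suggest that $\ln\ln T$ may be attainable.

## Appendices

### Proof of Lemma 1

Each vector $z$ added by Update has $\|z\|\le1$ and $\langle z,\theta^*\rangle\ge0$. This gives the first claim.

Suppose that an inequality of $\Theta$, with normal $z$, is violated somewhere on the inner ellipsoid in (1). Write $\theta=c+Lw$, and rotate coordinates so that $L^\top z$ points along the first axis. Put $\alpha=1/(2p)$. Every point of $\Theta$ has $\|w\|\le1$ and $w_1\ge-\alpha$. It therefore satisfies
$$\|w\|^2+\alpha(w_1+\alpha)(w_1-1)\le1.$$
A cut takes this set as the new outer ellipsoid, as in [12]. Completing the square writes it as
$$(1+\alpha)(w_1-w_0)^2+\sum_{i\ge2}w_i^2\le\varrho,\qquad\varrho\le1+\tfrac54\alpha^2.$$
The logarithm of the ratio of the new volume to the old is at most
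$$\tfrac58p\alpha^2-\tfrac12\ln(1+\alpha)\le\frac5{32p}-\frac1{4p}+\frac1{16p^2}\le-\frac1{16p}.$$
The first ellipsoid is a ball of radius $2\sqrt p$, and every later one contains a ball of radius $\eta$. Hence there are at most $K$ cuts, and each call to Update terminates with (1) restored. ∎

### Proof of Lemma 2

Silence means that (3) holds for the updated $\Theta$ with the same $c$ and $L$. Let $b$ be predicted at $x$, and put $z_b=z(x,b^\circ,b)$. Then $\langle z_b,c\rangle\le0$, so
$$0\le\|L^\top z_b\|\le2p(\langle z_b,c\rangle+\eta)\le2p\eta.\tag{6}$$

If $b'$ is also predicted, then $z(x,b,b')=z_{b'}-z_b$, which gives claim 1.

By (6), $\langle z_b,c\rangle\ge-\eta>-\mu$, which gives claim 2.

Finally, (3) and (6) give $\langle z_b,\theta\rangle\le2p\eta$ on $\Theta$. Subtracting this from $\langle z(x,b^\circ,b'),\theta\rangle\ge-\eta$ gives claim 3. ∎

### Proof of Lemma 3

Suppose that FindProbe$(s)$ returns nothing. We claim that every $x\in\Delta_s$ is settled. If $\Theta$ is aligned, then any $z$ with $\|z\|\le1$ and $\langle z,c\rangle\ge0$ satisfies $\langle z,\theta\rangle\ge-\mu/2-\mu/2$ on $\Theta$. Otherwise all vertices of all cells are settled, and the claim follows by taking convex combinations within each cell.

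In such a state, let $x\in X_\epsilon(s,b;\theta^*)$. Since $x$ is settled, $\theta^*\in\Theta$, and $\epsilon>\mu$, the only action predicted at $x$ is $b$. For $z=z(x,b,b')$ with $b'\ne b$, inequality (3) gives
$$(4p+1)\mu\le\langle z,\theta^*\rangle\le(2p+1)\langle z,c\rangle+2p\mu.$$
Hence $x\in X_\mu(s,b;c)$. States with a probe receive the largest possible value, so backward induction gives $V^\epsilon\le\widetilde V\le H$.

Now suppose that an episode reaches $s$ with no informative step so far. We claim that
$$\mathbb E[\text{remaining reward}]+H\Pr[\text{an informative step occurs}]\ge\widetilde V(s).$$
Condition on the response at $s$. If the step is informative, the second term equals $H$. If it is not and $b_s$ is undefined, then $\widetilde V(s)=0$. Otherwise the response is $b_s$, and the claim follows by backward induction from $\widetilde V(s)=Q_{\widetilde V}(s,\pi(s),b_s)$.

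Apply the claim at $s_1$ in episodes $2,\dots,T$, and charge $H$ to episode 1. By Lemma 2, each informative episode either causes a cut or is counted by $Z$. ∎

### Proof of Proposition 1

Fix $c$. A vertex of a cell of any state is the unique solution of a system of the following form: the coordinates sum to one, those outside $I$ vanish, and the actions in $J$ have equal utility under $c$. Here $|I|=|J|\ge1$. There are $\binom{m+n}{n}-1$ such pairs.

By Lemma 2, a silently probed vertex stays settled until the next cut. Thus $1+K+Z\le(K+1)\binom{m+n}{n}$. Now apply Lemma 3. ∎

### Proof of Lemma 4

We use a standard estimate. Suppose that a $j\times j$ matrix has independent spherical Gaussian rows, with arbitrary means and standard deviations at least $s$. Then
$$\Pr[\text{its least singular value is below }t]\le j^{3/2}t/s.\tag{7}$$
Indeed, on that event some row lies within $\sqrt j\,t$ of the span of the others. For each row, this has probability at most $\sqrt j\,t/s$.

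By Markov's inequality, $\sum_{a,b}\|g(a,b)\|^2\le3mnp/\delta$ except with probability $\delta/3$. In that case the rescaled features are normalized. Their noise level is $\sigma'=\sigma/(2+2\sqrt{3mnp/\delta})$. Set
$$t_1=\frac{\sigma'\delta}{3n^{3/2}m(m+n)^n},\quad\kappa_1=\frac{t_1}{4n^2},\quad t_2=\frac{\sigma'\kappa_1\delta}{3p^{3/2}(mn)^p},\quad\kappa=\frac{t_2}{\sqrt p}.$$

*Condition (R1).* Fix $b_0$ and $n$ forms, of which $j$ are utility forms $\ell_b$. The other $n-j$ forms are linearly independent, so their common kernel $E$ has dimension $j$. Given the column $u(\cdot,b_0)$, the utility forms restricted to $E$ are the rows of a Gaussian matrix as in (7). By a union bound, all these matrices have least singular value at least $t_1$, except with probability $\delta/3$.

Suppose now that all $n$ forms are at most $1$ in absolute value at $\xi$. Set the selected coordinates of $\xi$ to zero. If $\ell_\Sigma$ is selected, also adjust one unselected coordinate to make the sum zero. This produces $\xi'\in E$ with $\|\xi-\xi'\|_1\le2n$. The selected utility forms are at most $2n+1$ in absolute value at $\xi'$. Therefore
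$$\|\xi\|_1\le2n+n(2n+1)/t_1\le4n^2/t_1.$$
This is (R1) with constant $\kappa_1\ge\kappa$.

*Condition (R2).* Condition on the table $u$, and suppose that $|u(a,b)-u(a,b')|\ge\kappa_1$ for all $a$ and $b\ne b'$, as the preceding step guarantees. The feature components orthogonal to $\theta^*$ are independent of $u$.

Fix $(a_0,b_0)$, and condition also on the features in row $a_0$ and column $b_0$. The only remaining randomness in $y_{ab}$ is the orthogonal component of $f(a,b)$, which has coefficient $-\ell_b(e_{a_0})$. Thus the $y_{ab}$ are independent spherical Gaussians in $(\theta^*)^\perp$, with standard deviations at least $\sigma'\kappa_1$.

There are at most $(mn)^p$ choices of $(a_0,b_0)$ and $p-1$ further pairs. By (7), all the resulting matrices have least singular value at least $t_2$, except with probability $\delta/3$. This gives (R2). ∎

### Proof of Lemma 5

Let $(x,b_0)$ attain $V^\star(s)$. Consider the linear program that maximizes $t$ subject to $x'\in\Delta_s$ and $\ell_b(x')\ge t$ for all $b\ne b_0$. Its value is nonnegative.

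At an optimal vertex $(x',t)\in\mathbb R^{n+1}$, at least $n$ constraints other than $\ell_\Sigma(x')=1$ are tight. The corresponding forms take the value $0$ or $t$ at $x'$. By (4), $t\ge\kappa$.

As in the inducibility-gap argument of [16], consider the mixture $x''=(1-\epsilon/\kappa)x+(\epsilon/\kappa)x'$. It lies in $X_\epsilon(s,b_0;\theta^*)$ and satisfies $Q_{V^\star}(s,x'',b_0)\ge V^\star(s)-H\epsilon/\kappa$. Induction over the $H$ layers completes the proof. ∎

### Proof of Lemma 6

Since $s$ has no wide tie, (3) gives
$$|\langle z(x,b_0,b),\theta\rangle|\le\zeta\quad\text{for all }\theta\in\Theta\tag{8}$$
whenever $b_0$ and $b$ are both predicted at $x\in\Delta_s$.

Let $q=|\mathcal A(s)|$. Index the inequalities of the cell $X_0(s,b_0;c)$ by $\mathcal A(s)\cup(\mathcal B\setminus\{b_0\})$. If inequality $i$ is tight at a point $x$ of the cell, then $|\ell_i(x)|\le\zeta<\kappa$, by (8) with $\theta=\theta^*$. The $n-q$ coordinates outside $\mathcal A(s)$ also vanish. By (4), at most $q-1$ inequalities are tight at any point.

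A vertex $v$ therefore has exactly $q-1$ tight inequalities, and the cell is simple. Let $\mathcal T$ be their index set. Counting them gives $(q-|I|)+(|J|-1)=q-1$, so $|I|=|J|$.

For $i\in\mathcal T$, let $v_i$ be the adjacent vertex reached by releasing inequality $i$. The other inequalities of $\mathcal T$ remain tight at $v_i$, and one new inequality becomes tight. By (4),
$$|\ell_i(v_i)|\ge\kappa,\qquad|\ell_j(v_i)|\le\zeta\quad(j\in\mathcal T\setminus\{i\}).$$

Let $\xi=\alpha_0v+\sum_{i\in\mathcal T}\alpha_iv_i$. Applying $\ell_i$ and $\ell_\Sigma$ gives
$$\kappa|\alpha_i|\le|\ell_i(\xi)|+\zeta\|\alpha\|_1,\qquad|\alpha_0|\le\|\xi\|_1+\sum_{i\in\mathcal T}|\alpha_i|.\tag{9}$$
Hence $\|\alpha\|_1\le\|\xi\|_1+\frac{2n}{\kappa}(\|\xi\|_1+\zeta\|\alpha\|_1)$. Since $4n\zeta\le\kappa$, it follows that $\|\alpha\|_1\le5n\|\xi\|_1/\kappa$. In particular, $v$ and the $v_i$ are linearly independent, so they form a basis of $\mathbb R^{\mathcal A(s)}$.

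Take $a\in\mathcal A(s)\setminus\{a_0\}$ and $b\in J\setminus\{b_0\}$, and expand $\xi_{ab}$ in this basis. We have $\|\xi_{ab}\|_1\le2$ and $\ell_b(\xi_{ab})=0$. Thus $\|\alpha\|_1\le10n/\kappa$, and (9) gives $|\alpha_b|\le\zeta\|\alpha\|_1/\kappa$.

Inequality (8) applies at every basis point except $v_b$, and $\|\theta\|\le2\sqrt p$ on $\Theta$. Consequently,
$$|\langle y_{ab},\theta\rangle|\le\zeta\|\alpha\|_1+2\sqrt p\,|\alpha_b|\le\frac{30n\sqrt p\,\zeta}{\kappa^2}=\tau.\qquad∎$$

### Proof of Lemma 7

Write $\theta\in\Theta$ as $t\theta^*+w$ with $w\perp\theta^*$. By (R2),
$$\|w\|\le\rho:=\frac\tau\kappa=\frac{\mu\kappa}{25p^2}.$$

Episode 1 added an inequality $\langle z,\theta\rangle\ge-\eta$ at a pure action, and there $\langle z,\theta^*\rangle\ge\kappa$ by (4). Hence
$$t\ge-\frac{\eta+\rho}{\kappa}\ge-\rho',\qquad\rho':=\frac{2\mu}{25p^2}.$$

Applying (3) with $z=\theta=\theta^*$ gives $1\le(2p+1)\langle\theta^*,c\rangle+2p\rho'$. Thus $\langle\theta^*,c\rangle\ge1/(5p)$. Since $c\in\Theta$, the tangent of the angle between $c$ and $\theta^*$ is at most $5p\rho$. It follows that $\|\hat c-\theta^*\|\le5p\rho$.

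Using $\|\theta\|\le2\sqrt p$, we obtain
$$\langle\theta,\hat c\rangle\ge-\rho'-10p^{3/2}\rho\ge-\frac\mu2$$
and
$$\|\theta-\langle\theta,\hat c\rangle\hat c\|\le\|\theta-t\hat c\|\le11p^{3/2}\rho\le\frac{\mu}{2\sqrt p}.$$
So $\Theta$ is aligned. ∎

### Proof of Lemma 8

Let $v$ be a vertex of $X_0(s,b_0;c)$ with label $(I,J)$, in a state with no wide tie. Apply (R1) to $v-x^{I,J}$, using $\ell_\Sigma$ and the forms indexed by $\mathcal A\setminus I$ and $J\setminus\{b_0\}$. By (8),
$$\|v-x^{I,J}\|_1\le\zeta/\kappa<\kappa.\tag{10}$$

The $n-1$ forms indexed by $\mathcal A\setminus I$ and $J\setminus\{b_0\}$ are below $\kappa$ in absolute value at $v$. By (4), $v_a\ge\kappa$ for $a\in I$, and $|\ell_b(v)|\ge\kappa$ for $b\notin J$. If $v$ is settled, then $\ell_b(v)\ge-\mu>-\kappa$, so $\ell_b(v)\ge\kappa$ for $b\notin J$. By (10), all these forms remain positive at $x^{I,J}$. The label is therefore true.

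Suppose next that a probe of $v$ was silent. Let $v'$ be a later vertex with the same label, in any state that has no wide tie at that time. By (10), $\|v-v'\|_1\le2\zeta/\kappa$. Since $\Theta$ only shrinks, Lemma 2 gives
$$\langle z(v',b,b'),\theta\rangle\ge-(2p+1)\eta-4\sqrt p\,\zeta/\kappa\ge-\mu$$
for all $b\in J$, $b'\in\mathcal B$, and $\theta\in\Theta$. Thus $v'$ is settled, and step 3 does not return it. ∎

### Proof of Lemma 9

There are at most $n$ true labels with $|I|=1$. It suffices to fix $(a_0,b_0)$ and bound the other admissible labels for this pair by each term in the minimum in (2). Write $G=G_{a_0b_0}$, $I'=I\setminus\{a_0\}$, and $J'=J\setminus\{b_0\}$.

*First bound.* Let $j=|I'|=|J'|\ge1$. Admissibility gives $(\nu-1)j\le p-2$, so $j\le k$. The subgraph $I'\times J'$ has $j!$ perfect matchings. Each is a set of $j$ edges of $G$ that determines the label. The number of labels of this size is therefore at most $\binom{p-2}{j}/j!\le p^j/(j!)^2$.

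*Second bound.* We first place each label inside one of a few nearly complete subgraphs of $G$. Let $\alpha=\frac12p^{-1/4}$, and let $G(b)$ be the set of neighbors of $b$.

Start with $I^+=G(b)$ for some $b\in J'$. While some $b\in J'$ has $|G(b)\cap I^+|<(1-\alpha)|I^+|$, replace $I^+$ by $G(b)\cap I^+$. The set $I^+$ always contains the nonempty set $I'$, so there are at most $\alpha^{-1}\ln p$ replacements. At the end, let
$$J^+=\{b:|G(b)\cap I^+|\ge(1-\alpha)|I^+|\}\supseteq J'.$$
With $d=|I^+|$ and $w=|J^+|$, counting edges gives $dw\le p/(1-\alpha)$.

The pair $(I^+,J^+)$ is determined by a list of at most $1+\alpha^{-1}\ln p$ follower actions, each incident to an edge of $G$. Padding the list by repetition shows that there are at most $p^{1+\alpha^{-1}\ln p}$ such pairs.

Now fix $(I^+,J^+)$. Consider the polytope of distributions $x$ on $I^+\cup\{a_0\}$ that satisfy $\ell_b(x)\ge0$ for all $b\in J^+$. Each true label assigned to this pair gives a distinct vertex $x^{I,J}$, at which exactly $d$ inequalities are tight. The polytope therefore has dimension $d$, and it has at most $d+w+1$ facets.

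The upper bound theorem [15], in its dual form, states that a $d$-dimensional polytope with at most $F$ facets has at most
$$\binom{F-\lceil d/2\rceil}{\lfloor d/2\rfloor}+\binom{F-\lfloor d/2\rfloor-1}{\lceil d/2\rceil-1}$$
vertices, with equality for polars of cyclic polytopes with $F$ vertices. We also use $\binom{i+j}{i}\le4^{\sqrt{ij}}$. This follows from the entropy bound on binomial coefficients and the inequality $h_2(t)\le2\sqrt{t(1-t)}$ for the binary entropy. The number of vertices is thus at most
$$2\binom{\lfloor d/2\rfloor+w+1}{w+1}\le2p\binom{\lfloor d/2\rfloor+w}{w}\le2p\,2^{\sqrt{2dw}}\le2p\,2^{(1+\alpha)\sqrt{2p}}.$$
The last step uses $(1-\alpha)^{-1/2}\le1+\alpha$ for $\alpha\le\frac12$. Multiplying by the number of pairs $(I^+,J^+)$ gives $2^{\sqrt{2p}+O(p^{1/4}\ln^2p)}$. ∎

### Proof of Lemma 10

At $y=v$, action $\star$ has utility at least $3\beta/4$ and every other action has utility at most $\beta/4$. Hence $V^\star=1$.

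Let $\phi=\max\{0,\lambda_1,\dots,\lambda_j\}$, which dominates every constraint on the simplex. If $\star$ is a best response at $y$ under $u_v+W$, then
$$\frac12\phi(y)+\frac1{2d}\sum_{\lambda\in\mathcal T_v}\big(\phi(y)-\lambda(y)\big)\le2\beta.$$
All terms on the left are nonnegative. Thus $-4d\beta\le\lambda(y)\le4\beta$ for every $\lambda\in\mathcal T_v$. By separation, each $y$ induces $\star$ for at most one $v$.

Fix the algorithm's randomness, including that used to sample actions. Run it against the follower with $\star$ removed. The resulting sequence of strategies does not depend on $v$. The actual run follows this sequence until $\star$ is first played. Hence at most $\lfloor M/4\rfloor$ of the $M$ choices of $v$ produce a reward in the first $\lfloor M/4\rfloor$ rounds. ∎
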